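\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{fullpage}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{No Truthful Mechanism Guarantees a Constant Fraction of Linear Arrow-Debreu Equilibrium Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cole, Gkatzelis and Goel showed that in linear Fisher markets a truthful mechanism can give every agent a $1/e$ fraction of her equilibrium utility. We prove that no constant fraction is possible in linear Arrow-Debreu markets. With $n$ agents, the fraction that a truthful mechanism can guarantee to every agent is $O(\sqrt{\log\log\log n/\log\log n})$. This holds already for bijective markets, and for mechanisms that may randomize, discard goods and charge payments. It still holds if each agent is compared only with her worst market-clearing $\gamma$-approximate equilibrium, for any fixed $\gamma$. Endowments alone are not the obstacle: for Cobb-Douglas utilities with positive exponents, we give a deterministic truthful mechanism without payments under which every agent receives exactly $1/e$ of her Arrow-Debreu equilibrium utility. For Leontief utilities and general endowments, the best fraction without payments is $1/n$.
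\end{abstract}

\section{Introduction}
Every procedure for finding a market equilibrium has to learn the agents' preferences from the agents themselves. They may report their utility functions to a solver, or reveal them gradually through bids. In either case an agent can act as if her preferences were different. We ask how much of the equilibrium outcome can be kept if nobody is to profit from doing so.

An Arrow-Debreu market \cite{arrow} has a set $A$ of $n$ agents and $m$ divisible goods, each in unit supply. Agent $i$ has a publicly known endowment $\mathbf{w}_i\in\mathbb{R}^m_+\setminus\{0\}$ and a private utility function $U_i$. Prices $\mathbf{p}$ and bundles $(\mathbf{x}_i)_i$ form a \emph{market equilibrium} under two conditions:
\begin{itemize}
\item \emph{Buyer Optimality}: $\mathbf{x}_i$ maximizes $U_i$ among the bundles that cost at most $\mathbf{p}\cdot\mathbf{w}_i$.
\item \emph{Market Clearance}: no good is oversold, and every good with a positive price is sold out.
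\end{itemize}
The market is \emph{bijective} if $m=n$ and agent $i$ owns all of good $i$. It is a \emph{Fisher} market if each agent owns the same share of every good, so that the relative budgets do not depend on the prices.

For linear utilities, an equilibrium can be computed efficiently \cite{jain,garg:vegh} and is reached by natural dynamics \cite{bdr}. Chen, Lu and Lu \cite{cll} proposed an iterative algorithm for linear bijective markets, based on the convex program of \cite{dgv}. They noted that such dynamics should ideally come with incentives for the agents, and they proposed the study of Arrow-Debreu markets in which interests are reported strategically. The equilibrium itself cannot be implemented truthfully \cite{hurwicz}. The natural next question is \emph{whether a truthful mechanism can give every agent a constant fraction of her equilibrium utility}.

\subsubsection{Partial Allocation for Fisher Markets.}
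In Fisher markets the answer is yes. For concave utilities that are homogeneous of degree one, the equilibrium allocation maximizes $\sum_i B_i\log U_i(\mathbf{x}_i)$, where $B_i$ is the budget of agent $i$. The Partial Allocation mechanism of Cole, Gkatzelis and Goel \cite{cgg} computes this allocation and then discards a part of each bundle, which plays the role of a Vickrey-Clarke-Groves payment. It is truthful, and every agent keeps at least $1/e$ of her equilibrium utility. The same paper shows that, for linear utilities, no truthful mechanism guarantees more than $\frac{n+1}{2n}$. To our knowledge, no stronger impossibility was known for linear Arrow-Debreu markets.

Partial Allocation needs weights $B_i$ that do not depend on the reports. In an Arrow-Debreu market the weights are the incomes $\mathbf{p}\cdot\mathbf{w}_i$. An agent who reports a liking for a good enriches its owner, who may then compete with her for other goods.

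\subsection{Our Results: An Impossibility for Bijective Markets.}
We show that this difficulty cannot be overcome by any mechanism.
\begin{itemize}
\item \emph{Linear utilities} (Theorem~\ref{thm:main}). If a truthful mechanism for linear bijective markets with $n$ agents gives every agent an $\alpha$ fraction of her equilibrium utility, then
\[\alpha=O\left(\sqrt{\frac{\log\log\log n}{\log\log n}}\right).\]
\item \emph{Cobb-Douglas utilities} (Theorem~\ref{thm:cd}). For positive exponents and arbitrary endowments, a deterministic truthful mechanism without payments gives every agent exactly $1/e$ of her equilibrium utility.
\item \emph{Leontief utilities} (Proposition~\ref{pro:leontief}). For general endowments and without payments, the best fraction is $1/n$.
\end{itemize}
The first result is the main one. It allows the mechanism to randomize, to discard goods, to use unlimited computation, and even to charge payments in outside money. It is also not caused by the sensitivity of exact equilibria to the data. For any fixed $\gamma$, it holds when the benchmark of an agent is her worst utility over all market-clearing outcomes in which every purchase is within a factor $\gamma$ of the best bang per buck. By the revelation principle, the bound applies to the outcome of every protocol, distributed or not, in which following the protocol is an ex post Nash equilibrium.

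The proof uses a hierarchy of buyers. Each buyer wants a block of resources. She also buys some cheap goods from \emph{brokers}, who pass her money on to smaller buyers. A smaller buyer who is funded in this way outbids her on a sub-block, and funds still smaller buyers in turn. Along a chain of $D$ funded buyers, each one is entitled to her whole block up to a constant factor, so the mechanism must give her an $\Omega(\alpha)$ share of it. If $\alpha\gg 1/D$, the resources at the end of the chain must be withheld from most buyers on the chain. We show that a truthful mechanism cannot do this, by arguing the following.
\begin{enumerate}
\item It cannot withhold these resources \emph{in advance}, because the chains that a buyer might fund cover her block almost uniformly.
\item It cannot withhold them \emph{in response to her own report}. That would penalize her for valuing a broker's good highly, and the penalty must be paid for by raising her share of that good. We let the value of the good range over $M$ scales. The share is at most $1$, so at a typical scale it rises by at most $1/M$.
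\item It cannot withhold them \emph{in response to the other reports}. The second step needs the buyer to have private information about her value for exactly the contested resources. Her report then says something about which chains are funded below her. We hide this information under independent noise whose amplitude grows with the depth.
\end{enumerate}
Nested blocks are familiar from the lower bound of Azar, Naor and Rom \cite{anr} for online load balancing. There the algorithm cannot see the future. Here the mechanism sees the whole market, and the work is to show that truthfulness prevents it from using what it sees.

\subsection{Related Work}
\subsubsection{Truthful exchange.}
Hurwicz \cite{hurwicz} showed that truthfulness, Pareto efficiency and individual rationality are incompatible for two agents and two goods, and Serizawa \cite{serizawa} extended this to any number of agents and goods. Barber\`a and Jackson \cite{bj} showed that, under further axioms, truthful and individually rational exchange must take place in fixed proportions. These results concern exact properties and do not exclude a constant-factor approximation. Blumrosen and Dobzinski \cite{bd} approximate social welfare in markets with endowments by using payments, whereas our benchmark, like that of \cite{cgg}, applies to each agent separately. The only consequence of truthfulness that our main proof uses is the convexity of an agent's payoff in her type, as in Rochet \cite{rochet}. The need for the noise in our construction is related to the observation of Cr\'emer and McLean \cite{cm} that correlated reports can reveal an agent's information to the mechanism.

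\subsubsection{Dynamics and computation for market equilibria.}
Jain \cite{jain} gave a polynomial algorithm for linear Arrow-Debreu markets, Devanur, Garg and V\'egh \cite{dgv} a rational convex program, and Garg and V\'egh \cite{garg:vegh} a strongly polynomial algorithm. Lazy proportional response converges for linear utilities \cite{bdr}, and its allocations converge for a class of gross substitutes utilities \cite{cct}. Cobb-Douglas equilibria are solutions of linear systems \cite{eaves}. All of these results take the utilities as given.

\subsubsection{Market games.}
Computing an equilibrium of the reported market defines a game. Its Nash equilibria were studied by Adsul et al.\ \cite{adsul} and Br\^anzei et al.\ \cite{branzei} for Fisher markets, and by Mehta and Sohoni \cite{ms} for linear exchange markets. In this game, misreporting can at most double an agent's utility in a linear Fisher market \cite{cdzz}, while Polak \cite{polak} showed that the gain is unbounded in exchange markets. That result is about one particular mechanism. It also covers Cobb-Douglas markets, for which we obtain a truthful constant-factor mechanism.

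\section{Preliminaries}
We consider the three standard limiting cases of the Constant Elasticity of Substitution family:
\[\text{linear: } U_i(\mathbf{x}_i)=\sum_j u_{ij}x_{ij},\qquad
\text{Cobb-Douglas: } U_i(\mathbf{x}_i)=\prod_j x_{ij}^{u_{ij}},\qquad
\text{Leontief: } U_i(\mathbf{x}_i)=\min_j \frac{x_{ij}}{u_{ij}}.\]
In the Cobb-Douglas case $\sum_j u_{ij}=1$. Until Section~\ref{sec:other}, markets are linear and bijective, and a good has the same name as its owner. We write $[M]=\{1,\dots,M\}$.

\subsection{Equilibria of Linear Bijective Markets}
Let $E=\{ij:u_{ij}>0\}$. If the digraph $(A,E)$ is strongly connected, then an equilibrium with positive prices exists, and all equilibria give the same utilities \cite{gale,dgv}. For prices $\mathbf{p}>0$, let $\beta_i=\min_{j:ij\in E}p_j/u_{ij}$ be the inverse of the best bang per buck of agent $i$.

\begin{definition}
Let $\gamma\geq1$. Prices $\mathbf{p}>0$ and an allocation $\mathbf{x}\geq 0$ form a \emph{$\gamma$-equilibrium} if $\sum_i x_{ij}=1$ for all $j$, $\sum_j p_jx_{ij}=p_i$ for all $i$, and $p_j\leq\gamma\beta_iu_{ij}$ whenever $x_{ij}>0$. Let $U_i^\gamma(\mathbf{u})$ be the infimum of $\mathbf{u}_i\cdot\mathbf{x}_i$ over all $\gamma$-equilibria of the profile $\mathbf{u}$.
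\end{definition}
Thus $U_i^1$ is the equilibrium utility, and $U_i^\gamma\leq U_i^1$. In a $\gamma$-equilibrium, writing $U_i=\mathbf{u}_i\cdot\mathbf{x}_i$, we have
\begin{eqnarray}
&&p_j\geq\beta_iu_{ij}\ \text{ for all } i,j,\qquad p_j\leq\gamma\beta_iu_{ij}\ \text{ if } x_{ij}>0,\label{eq:bids}\\
&&\beta_iU_i\leq p_i\leq\gamma\beta_iU_i.\label{eq:budget}
\end{eqnarray}
The second line follows from the first by multiplying by $x_{ij}$ and summing over $j$. Note that a good is sold only to agents who value it.

\subsection{Truthful Mechanisms}
We let the digraph $(A,E)$ be public, which only helps the mechanism. A \emph{mechanism} measurably maps each reported profile $\mathbf{u}$ with support $E$ to bundles $\mathbf{y}_i(\mathbf{u})\geq0$ with $\sum_iy_{ij}(\mathbf{u})\leq1$ for all $j$, and to payments $\tau_i(\mathbf{u})\in\mathbb{R}$. For a randomized mechanism these are expected values. For a mechanism without payments, $\tau_i=0$.

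The mechanism is \emph{truthful} if, for all $i$ and $\mathbf{u}$, the report $\mathbf{u}_i'=\mathbf{u}_i$ maximizes $\mathbf{u}_i\cdot\mathbf{y}_i(\mathbf{u}_i',\mathbf{u}_{-i})-\tau_i(\mathbf{u}_i',\mathbf{u}_{-i})$. The maximum value is the \emph{payoff} of $i$. It is a maximum of affine functions of $\mathbf{u}_i$, which gives the following standard property.

\medskip\noindent
(*) \emph{For fixed $\mathbf{u}_{-i}$, the payoff of $i$ is a convex function of $\mathbf{u}_i$, and $\mathbf{y}_i(\mathbf{u})$ is a subgradient of it at $\mathbf{u}_i$.}

\section{Hard Linear Markets}\label{sec:hard}
Fix $\gamma\geq 1$ and let $K=18\gamma^3$. Throughout, $D$ is an integer that is sufficiently large in terms of $\gamma$, and the constants in $O(\cdot)$ depend only on $\gamma$. Set
\begin{equation}\label{eq:par}
\eta=D^{-2},\qquad J=\eta^{-D},\qquad \pi=\eta/J,\qquad M=J^{D+3},\qquad \delta=2^{-3MD},\qquad \Lambda=2^{4MD}.
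\end{equation}
We define one digraph and a distribution of profiles on it.

\subsubsection{Blocks and resources.}
The \emph{blocks} form a rooted tree of depth $D$. The root block has size $1$. A block of size $s$ and depth less than $D$ has, for each $a\in[M]$, exactly $\Lambda^{M-a}$ sub-blocks of \emph{scale} $a$, each of size $s\Lambda^{a-M}/M$. These sizes add up to $s$. The blocks of depth $D$ are called \emph{resources}. We identify a block with the set of resources below it, so the sizes define a probability measure $\mu$ on the resources.

\subsubsection{Buyers and brokers.}
The \emph{buyers} form a second rooted tree of depth $D$. Each buyer $v$ has a block $B(v)$ of the same depth, and we write $\mu(v)=\mu(B(v))$. If $v$ has depth less than $D$, then for each sub-block of $B(v)$ she has $J$ children whose block is that sub-block. These $J$ children are \emph{twins}, and their scale is the scale of the sub-block.

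A buyer $v$ of depth less than $D$ also has $J\Lambda^M$ \emph{brokers}, indexed by $k=(j,h)\in[J]\times[\Lambda^M]$. For $a\in[M]$, let $c(k,a)$ be the $j$-th child of $v$ on the $\lceil h/\Lambda^a\rceil$-th sub-block of scale $a$. We say that $k$ \emph{serves} $c(k,a)$. A broker serves one child of each scale, a child of scale $a$ is served by $\Lambda^a$ brokers, and twins are served by disjoint sets of brokers. Finally, each broker $k$ has her own \emph{supplier}, denoted by $c(k,0)$.

The agents are the resources, the buyers, the brokers and the suppliers.

\subsubsection{Random choices.}
Each broker $k$ independently draws a \emph{level} $L_k\in\{0,\dots,M\}$. Level $a\in[M]$ has probability $q_a$, where $(1-q_a)^{\Lambda^a}=1-\pi$, and level $0$ has the remaining probability. Note that
\begin{equation}\label{eq:q}
\pi\leq\Lambda^aq_a\leq2\pi.
\end{equation}
A non-root buyer of scale $a$ is \emph{active} if some broker who serves her has level $a$. This has probability $\pi$. These events are independent for twins, and they are independent for buyers with different parents.

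For a buyer $v$ and a resource $r$, define $\omega_v(r)$ recursively. If $v$ has depth $D$, then $\omega_v$ is the indicator of $B(v)$. Otherwise $\omega_v=\sum_c\omega_c$, where the sum is over the active children of $v$. So $\omega_v(r)$ counts the chains of active buyers that lead from $v$ down to $r$. It depends only on the levels of the brokers of $v$ and of her descendants.

For every buyer $v$ and every strict descendant $c$ of $v$, we independently draw a \emph{noise} variable $z_{vc}$. If $c$ has depth $\ell$, it is uniform on $[0,\varepsilon_\ell]$, where
\[\varepsilon_\ell=\eta^{D+1-\ell}J^{-D}.\]

\subsubsection{Utilities.}
Resources and suppliers have utility $1$ for the good of the root buyer. Broker $k$ has utility $2^a$ for $c(k,a)$, for $a=0,\dots,M$. A buyer $v$ has
\begin{equation}\label{eq:util}
\begin{array}{ll}
u_{vc}=\delta\mu(c)&\text{for each child $c$ of $v$,}\\[2pt]
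u_{vk}=t_v(L_k),\ \text{ where } t_v(a)=K\mu(v)\Lambda^{a-M}/M,\quad&\text{for each broker $k$ of $v$,}\\[2pt]
u_{vr}=\mu(r)\big(1+\sum_{c}z_{vc}\,\omega_c(r)\big)&\text{for each $r\in B(v)$,}
\end{array}
\end{equation}
where the last sum is over the strict descendants of $v$. All other utilities are $0$. The digraph $(A,E)$ does not depend on the random choices. It is strongly connected, since the root buyer reaches every agent and every agent reaches her.

We have $t_v(a)=K\mu(c(k,a))$ for $a\in[M]$. The sum of $\omega_c(r)$ over the buyers $c$ of any one depth is at most $J^D$, the number of buyers with block $\{r\}$. Since $J^D\sum_\ell\varepsilon_\ell\leq1$,
\begin{equation}\label{eq:range}
\mu(r)\leq u_{vr}\leq2\mu(r)\quad\text{for } r\in B(v).
\end{equation}

\subsection{Impossibility}
For a buyer $v$, let $\Prb_v$ and $\Ex_v$ denote probability and expectation conditioned on the event that all non-root buyers on the path from the root to $v$, including $v$, are active. This conditioning affects only the brokers of the strict ancestors of $v$. Let $T_v$ be the total utility of $v$ for the goods of her children and her brokers.

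The theorem follows from two lemmas, which are proved in the next two subsections. The first says that a buyer at the end of an active path has a large entitlement, which only resources can satisfy.

\begin{lemma}\label{lem:entitled}
For every buyer $v$ of depth less than $D$,
\[\Ex_v[T_v]=O(\eta)\,\mu(v)\qquad\text{and}\qquad\Prb_v\Big[U_v^\gamma\geq\frac{\mu(v)}{2\gamma}\Big]\geq\frac12.\]
\end{lemma}

Next, draw a \emph{random path} $v_0,\dots,v_D$ of buyers. Here $v_0$ is the root, and $v_{d+1}=c(k,a)$ for a uniformly random broker $k$ of $v_d$ and a uniformly random $a\in[M]$. Equivalently, a child $c$ of $v_d$ is chosen with probability $\mu(c)/(J\mu(v_d))$. Let $r^*$ be the resource in $B(v_D)$. Given the path, draw the profile from $\Prb_{v_D}$. We write $\Ex^*$ for the expectation over both steps. The second lemma says that the share of $r^*$ given to a buyer on the path is, up to a small error, at least her average share of her block.

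\begin{lemma}\label{lem:persist}
For every truthful mechanism and every buyer $v$ of depth $d<D$,
\[\Ex^*[\,y_{vr^*}\mid v_d=v\,]\ \geq\ \Ex_v\Big[\sum_{r\in B(v)}\frac{\mu(r)}{\mu(v)}\,y_{vr}\Big]-O(1/D).\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\gamma\geq1$ there is a constant $C$ such that, for all sufficiently large $n$, some strongly connected digraph $(A,E)$ on $n$ agents has the following property. If a truthful mechanism for the linear bijective markets on $(A,E)$ satisfies $\mathbf{u}_i\cdot\mathbf{y}_i(\mathbf{u})\geq\alpha U_i^\gamma(\mathbf{u})$ for all $i$ and $\mathbf{u}$, then
\[\alpha\leq C\sqrt{\frac{\log\log\log n}{\log\log n}}.\]
\end{theorem}
\begin{proof}
Take the digraph constructed above, and assume $\alpha>0$. For a buyer $v$ of depth $d<D$, the guarantee and (\ref{eq:range}) give
\[\alpha U_v^\gamma\leq2\sum_{r\in B(v)}\mu(r)y_{vr}+T_v.\]
We take $\Ex_v$ of both sides and apply Lemmas~\ref{lem:entitled} and~\ref{lem:persist}. This yields $\Ex^*[y_{vr^*}\mid v_d=v]\geq\frac{\alpha}{8\gamma}-O(1/D)$. There is only one unit of $r^*$, so
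\[1\geq\sum_{d=0}^{D-1}\Ex^*[y_{v_dr^*}]\geq\frac{\alpha D}{8\gamma}-O(1).\]
Hence $\alpha=O(1/D)$.

A buyer has at most $J\Lambda^M$ children and at most as many brokers, so the number of agents is $n_D=O((J\Lambda^M)^D)$. By (\ref{eq:par}), $\log n_D=O(M^2D^2)$ and $\log\log n_D=O(D^2\log D)$. For a given large $n$ we can therefore choose $D=\Omega(\sqrt{\log\log n/\log\log\log n})$ with $n_D\leq n$. To obtain exactly $n$ agents, subdivide the edge from one resource to the root buyer by new agents, each with utility $1$ for the next good. This changes nothing in the proofs of the two lemmas.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entitled}}
We first relate two ways of making a buyer active. Let $c$ be a child of $v$ with scale $a$, and let $N_c$ be the number of brokers who serve $c$ and have level $a$. Then $\Prb_v[N_c\geq1]=\pi$, and $\pi\leq\Ex_v[N_c]\leq2\pi$ by (\ref{eq:q}). For a random variable $X\geq0$ we have $\avg_k\Ex_v[X\mid L_k=a]=\Ex_v[XN_c]/\Ex_v[N_c]$, where the average is over the brokers who serve $c$. Therefore
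\begin{equation}\label{eq:plant}
\avg_k\Ex_v[X\mathbf{1}_{N_c=1}\mid L_k=a]\ \leq\ \Ex_v[X\mid c\text{ active}]\ \leq\ 2\avg_k\Ex_v[X\mid L_k=a].
\end{equation}

By (\ref{eq:q}) and (\ref{eq:util}),
\[\Ex_v[T_v]\leq\delta J\mu(v)+J\Lambda^M\Big(t_v(0)+\sum_{a=1}^Mq_at_v(a)\Big)\leq\Big(\delta J+\frac{KJ}{M}+2K\eta\Big)\mu(v)=O(\eta)\mu(v),\]
which is the first assertion. Fixing the level of one broker adds at most $t_v(M)=K\mu(v)/M$ to this expectation. So (\ref{eq:plant}) also gives
\begin{equation}\label{eq:Tcond}
\Ex_v[T_v\mid c\text{ active}]=O(\eta)\mu(v)\quad\text{for every child $c$ of $v$.}
\end{equation}

The next lemma describes how the brokers route money. Its proof is at the end of this subsection.

\begin{lemma}\label{lem:route}
Let $c$ be a child of a buyer $v$, with scale $a$. The following hold in every $\gamma$-equilibrium.
\begin{enumerate}
\item[(i)] If $c$ is active, then $p_c\geq K\beta_v\mu(c)/(2\gamma)$.
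\item[(ii)] If all brokers who serve $c$ have level at most $a$, then $p_c\leq\gamma^2K2^M\beta_v\mu(c)$. If they all have level less than $a$, then $p_c\leq\gamma\delta\beta_v\mu(c)$.
\item[(iii)] $\beta_v\leq Mp_v/\mu(v)$.
\end{enumerate}
\end{lemma}

Now fix $v$ of depth $d<D$, and let $v_0,\dots,v_d=v$ be the path from the root. A \emph{rival} is a buyer of depth at most $d$ who is not on this path and whose block contains $B(v)$. There are at most $J^D$ rivals of each depth. Every rival is either a twin of some $v_\ell$ or a child of another rival. In both cases the conditioning in $\Prb_v$ does not affect the brokers who serve her. Consider three events.
\begin{enumerate}
\item[(a)] $T_{v_\ell}\leq\mu(v_\ell)$ for all $\ell\leq d$.
\item[(b)] No twin of $v_1,\dots,v_d$ is active.
\item[(c)] No rival is served by a broker whose level exceeds the scale of that rival.
\end{enumerate}
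Under $\Prb_v$, event (a) fails with probability $O(D\eta)$, by the bounds on $T_{v_\ell}$ above and Markov's inequality. Event (b) fails with probability at most $DJ\pi=D\eta$. Event (c) fails with probability at most $DJ^D/\Lambda$, because $\Lambda^a\sum_{a'>a}q_{a'}\leq1/\Lambda$. So all three hold with probability at least $1/2$. Assume that they do, and fix any $\gamma$-equilibrium. We show that $U_v\geq\mu(v)/(2\gamma)$.

By (a) and (\ref{eq:range}), $U_{v_\ell}\leq3\mu(v_\ell)$. With (\ref{eq:budget}) and Lemma~\ref{lem:route}(i), we get for $1\leq\ell\leq d$
\begin{equation}\label{eq:growth}
\beta_{v_\ell}\geq\frac{p_{v_\ell}}{3\gamma\mu(v_\ell)}\geq\frac{K}{6\gamma^2}\beta_{v_{\ell-1}}=3\gamma\beta_{v_{\ell-1}}.
\end{equation}

Next we bound the rivals. If $c$ is a twin of $v_\ell$, then (b), (c) and Lemma~\ref{lem:route}(ii) give $p_c/\mu(c)\leq\gamma\delta\beta_{v_{\ell-1}}\leq\delta\beta_v$. If a rival $c$ is a child of a rival $c'$, then (c) and Lemma~\ref{lem:route}(ii) and (iii) give
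\[\frac{p_c}{\mu(c)}\leq\gamma^2K2^MM\frac{p_{c'}}{\mu(c')}\leq4^M\frac{p_{c'}}{\mu(c')}.\]
So every rival $c$ has $p_c/\mu(c)\leq\delta4^{M(D-1)}\beta_v$. Using Lemma~\ref{lem:route}(iii) once more,
\begin{equation}\label{eq:rival}
p_c\leq2^{-MD}\beta_v\mu(c)\qquad\text{and}\qquad\beta_c\leq2^{-MD}\beta_v.
\end{equation}

Let $r\in B(v)$. A buyer $i$ of depth less than $d$ who values $r$ is on the path or is a rival. By (\ref{eq:growth}) and (\ref{eq:rival}), $\beta_i\leq\beta_v/(3\gamma)$. Hence $\gamma\beta_iu_{ir}\leq\frac23\beta_v\mu(r)<p_r$, and $i$ does not buy $r$. The resources in $B(v)$ are therefore bought only by $v$, by the rivals of depth $d$, and by their descendants.

For a buyer $c$, consider the group formed by $c$, her descendants, and all their brokers. The only good of this group that an outsider values is $c$. Every agent spends exactly her income, so the group pays at most $p_c$ to outsiders, and in particular for resources. With (\ref{eq:bids}), (\ref{eq:range}) and (\ref{eq:rival}), it follows that
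\[\beta_v\mu(v)\leq\sum_{r\in B(v)}p_r\leq p_v+J^D2^{-MD}\beta_v\mu(v)\leq p_v+\frac12\beta_v\mu(v).\]
By (\ref{eq:budget}), $U_v\geq p_v/(\gamma\beta_v)\geq\mu(v)/(2\gamma)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:route}.}
Only $v$ values the goods of her brokers, so she buys them entirely. Thus $U_v\geq J\Lambda^Mt_v(0)\geq\mu(v)/M$, and (iii) follows from (\ref{eq:budget}). In the same way a broker $k$ of $v$ buys all of her supplier's good, so $U_k\geq1$. Hence
\begin{equation}\label{eq:broker}
\beta_vt_v(L_k)\leq p_k\leq\gamma\beta_vt_v(L_k)\qquad\text{and}\qquad\beta_k\leq p_k.
\end{equation}

For (i), let $k$ serve $c$ and have level $a$. Then $p_k\geq K\beta_v\mu(c)$ and $p_c\geq2^a\beta_k$. Suppose first that $k$ buys no good $c(k,a')$ with $a'>a$. Then $U_k<2^{a+1}$, so $\beta_k\geq p_k/(\gamma2^{a+1})$ and $p_c\geq p_k/(2\gamma)$, as required. Suppose instead that $k$ buys some of $c'=c(k,a')$ with $a'>a$. Then $\gamma2^{a'}\beta_k\geq p_{c'}\geq\beta_v\delta\Lambda^{a'-a}\mu(c)$. Hence
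\[p_c\geq\frac{\delta}{\gamma}\Big(\frac{\Lambda}{2}\Big)^{a'-a}\beta_v\mu(c)\geq\frac{\delta\Lambda}{2\gamma}\beta_v\mu(c),\]
and $\delta\Lambda=2^{MD}\geq K$.

For (ii), the good $c$ is bought by $v$ or by a broker $k$ who serves $c$. In the first case $p_c\leq\gamma\delta\beta_v\mu(c)$. In the second, (\ref{eq:broker}) gives $p_c\leq\gamma2^a\beta_k\leq\gamma^22^M\beta_vt_v(L_k)$. If $L_k\leq a$, then $t_v(L_k)\leq K\mu(c)$. If $L_k<a$, then $t_v(L_k)\leq K\mu(c)/\Lambda$, and $\gamma K2^M/\Lambda\leq\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:persist}}
Fix $v$ of depth $d<D$, and let $\phi=\eta^{D-d-1}$. For a child $c$ of $v$ and $r\in B(c)$ we have $\Ex_v[\omega_c(r)]=(J\pi)^{D-d-1}=\phi$. Define
\[g_c=\frac{1}{\phi\mu(c)}\sum_r\mu(r)\omega_c(r)y_{vr}\qquad\text{and}\qquad m_c=\frac{1}{\phi\mu(c)}\sum_r\mu(r)\omega_c(r).\]
Then $0\leq g_c\leq m_c$ and $\Ex_v[m_c]=1$. Moreover, $m_c$ is independent of the levels of the brokers of $v$ and of all the noise.

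Given $v_{d+1}=c$, the random path ends at a particular buyer with block $\{r\}$ in the subtree of $c$ with probability $\mu(r)/(\mu(c)J^{D-d-1})$. The buyers after $c$ on that path are all active with probability $\pi^{D-d-1}$, and $\omega_c(r)$ is the sum of the indicators of these events. Summing over the paths gives
\begin{equation}\label{eq:start}
\Ex^*[y_{vr^*}\mid v_d=v]=\avg_{k,a}\Ex_v[\,g_c\mid c\text{ active}\,].
\end{equation}
Here and below, the average is over all brokers $k$ of $v$ and all $a\in[M]$, and $c$ stands for $c(k,a)$. Our goal is to remove the conditioning on the right.

Given $L_k=a$, another broker who serves $c$ has level $a$ with probability at most $2\pi$, independently of $m_c$. So (\ref{eq:plant}) gives
\begin{equation}\label{eq:one}
\avg_{k,a}\Ex_v[\,g_c\mid c\text{ active}\,]\geq\avg_{k,a}\Ex_v[\,g_c\mid L_k=a\,]-2\pi.
\end{equation}

Changing $L_k$ changes the report of $v$, and it may also change the reports of her ancestors. We treat the two effects separately. For a profile drawn with $L_k=0$, let $g_c^{k,a}$ be the value of $g_c$ after the single entry $u_{vk}$ is raised from $t_v(0)$ to $t_v(a)$. We use two lemmas, proved below.

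\begin{lemma}\label{lem:hide}
For all $k$ and $a$, $\ \Ex_v[\,g_c\mid L_k=a\,]\geq\Ex_v[\,g_c^{k,a}\mid L_k=0\,]-2D\eta$.
\end{lemma}

\begin{lemma}\label{lem:scales}
For all $k$, $\ \avg_a\Ex_v[\,g_c^{k,a}\mid L_k=0\,]\geq\avg_a\Ex_v[\,g_c\mid L_k=0\,]-4\eta$.
\end{lemma}

Since $m_c$ is independent of $L_k$, we also have $\Ex_v[g_c\mid L_k=0]\geq\Ex_v[g_c]-\Prb_v[L_k\neq0]\geq\Ex_v[g_c]-\eta$. Together with (\ref{eq:start}), (\ref{eq:one}) and the two lemmas, this gives
\[\Ex^*[y_{vr^*}\mid v_d=v]\geq\avg_{k,a}\Ex_v[g_c]-O(1/D)=\Ex_v\Big[\sum_{r\in B(v)}\frac{\mu(r)}{\mu(v)}Z_r\,y_{vr}\Big]-O(1/D),\]
where $Z_r=\frac{1}{J\phi}\sum_c\omega_c(r)$ and the sum is over the $J$ children of $v$ whose block contains $r$.

It remains to show that $Z_r$ is close to $1$. The $J$ terms $\omega_c(r)$ are independent. Each is the size of generation $D-d-1$ of a branching process whose offspring distribution is binomial with parameters $J$ and $\pi$, and so has mean $\eta$. The second moment $S_h$ of the size of generation $h$ satisfies $S_0=1$ and $S_h\leq\eta S_{h-1}+\eta^{2h}$. Hence $S_h\leq\eta^h(1+\eta+\dots+\eta^h)\leq2\eta^h$. So $Z_r$ has mean $1$ and variance at most $2/(J\phi)\leq2\eta$. Since $0\leq y_{vr}\leq1$, replacing $Z_r$ by $1$ changes the last expectation by at most $\sqrt{2\eta}=O(1/D)$.\qed

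\subsubsection{Proof of Lemma~\ref{lem:hide}.}
Fix the levels of all brokers other than $k$. This fixes $\omega_c$ and $m_c$. Let $v_0,\dots,v_d=v$ be the path from the root, and change $L_k$ from $0$ to $a$. The only buyer whose activity can change is $c$. If $c$ was already active, then only $u_{vk}$ changes, and $g_c$ becomes exactly $g_c^{k,a}$.

Otherwise, since $v_1,\dots,v_d$ are active, each of $\omega_{v_0},\dots,\omega_{v_d}$ increases by $\omega_c$, and no other $\omega$ changes. The utilities of $v$ for the resources do not involve these functions. So apart from $u_{vk}$, the only change is that for each $\ell<d$ the utility of $v_\ell$ for each resource $r$ increases by
\[s_\ell\,\mu(r)\omega_c(r),\qquad\text{where}\quad s_\ell=\sum_{h=\ell+1}^dz_{v_\ell v_h}\leq\sum_{h=1}^d\varepsilon_h\leq2\eta\,\varepsilon_{d+1}.\]
By (\ref{eq:util}), this has the same effect as adding $s_\ell$ to the noise $z_{v_\ell c}$. That variable is uniform on $[0,\varepsilon_{d+1}]$ and independent of all the others. Hence the $d$ shifts change the joint distribution of the noise by at most $2d\eta$ in total variation. At every profile $g_c$ lies in $[0,m_c]$, so the two expectations over the noise differ by at most $2D\eta m_c$. Averaging over the levels proves the lemma.\qed

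\subsubsection{Proof of Lemma~\ref{lem:scales}.}
This is the only step that uses truthfulness. Fix all levels, with $L_k=0$, and fix the noise in the utilities of all buyers other than $v$. This fixes $\mathbf{u}_{-v}$ and all the functions $\omega$, in the same way for every $a$. The remaining randomness is the vector $\mathbf{z}=(z_{vc'})_{c'}$.

Let $F(t,\mathbf{z})$ be the payoff of $v$ when her utilities are given by (\ref{eq:util}), except that $u_{vk}=t$. Her utilities are affine in $(t,\mathbf{z})$. So by (*), $F$ is convex, with subgradient $y_{vk}\in[0,1]$ in the coordinate $t$ and $\phi\mu(c)g_c$ in the coordinate $z_{vc}$ of a child $c$. Write $t_a=t_v(a)$ for $0\leq a\leq M+1$, so that $t_{a+1}=\Lambda t_a$. The slopes
\[\sigma_a(\mathbf{z})=\frac{F(t_{a+1},\mathbf{z})-F(t_a,\mathbf{z})}{t_{a+1}-t_a}\]
satisfy
\begin{equation}\label{eq:slopes}
0\leq\sigma_0\leq\sigma_1\leq\dots\leq\sigma_M\leq1.
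\end{equation}
For $a\in[M]$, let $H_a(\mathbf{z})=F(t_a,\mathbf{z})-F(t_0,\mathbf{z})$ and $\rho_a=t_a\sigma_a-H_a$. By (\ref{eq:slopes}), $\sigma_{a-1}(t_a-t_{a-1})\leq H_a\leq\sigma_at_a$, and therefore
\begin{equation}\label{eq:rho}
0\leq\rho_a\leq t_a\,(\sigma_a-\sigma_{a-1}+1/\Lambda).
\end{equation}

Fix $a$, and let $c=c(k,a)$, $\varepsilon=\varepsilon_{d+1}$ and $W=\phi\mu(c)m_c$. Regard all these functions as functions of $z=z_{vc}\in[0,\varepsilon]$, with the other coordinates fixed. Each $F(t,\cdot)$ is nondecreasing and $W$-Lipschitz. Hence $H_a$ is $W$-Lipschitz, $t_a\sigma_a$ is Lipschitz with constant $W/(\Lambda-1)\leq\eta W$, and $\rho_a$ is $2W$-Lipschitz. A convex function of one variable is the integral of its subgradients, so
\[\phi\mu(c)\,\Ex_z[g_c^{k,a}-g_c]=\frac{H_a(\varepsilon)-H_a(0)}{\varepsilon}\geq-\eta W-\frac{\rho_a(\varepsilon)}{\varepsilon},\]
where we used $H_a=t_a\sigma_a-\rho_a$ and $\rho_a(0)\geq0$. For $z\in[(1-\eta)\varepsilon,\varepsilon]$ we have $\rho_a(\varepsilon)\leq\rho_a(z)+2\eta\varepsilon W$. This interval has probability $\eta$, and $\rho_a\geq0$, so $\rho_a(\varepsilon)\leq\Ex_z[\rho_a]/\eta+2\eta\varepsilon W$.

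We substitute this bound, average over the other coordinates of $\mathbf{z}$, and use (\ref{eq:rho}) and $t_a=K\mu(c)$:
\[\Ex_{\mathbf{z}}[g_c^{k,a}-g_c]\geq-3\eta m_c-\frac{K}{\eta\varepsilon\phi}\,\Ex_{\mathbf{z}}\big[\sigma_a-\sigma_{a-1}+1/\Lambda\big].\]
By (\ref{eq:slopes}), the average of the last expectation over $a\in[M]$ is at most $1/M+1/\Lambda\leq2/M$. Also $\eta\phi\geq1/J$ and $\varepsilon\geq\varepsilon_1=J^{-D-1}$. So the average of the last term is at most $2KJ^{D+2}/M=2K/J\leq\eta$. Finally we take the expectation over the variables that we fixed, under which each $m_c$ has mean $1$.\qed

\section{Cobb-Douglas and Leontief Markets}\label{sec:other}
In this section the endowments are arbitrary, with $\sum_iw_{ij}=1$ for each good $j$, and mechanisms use no payments. A mechanism is truthful if no misreport raises an agent's expected utility.

The brokers of Section~\ref{sec:hard} change the way they divide their money as the amount changes. A Cobb-Douglas agent $i$ always spends the fraction $u_{ij}$ of her income on good $j$. If all exponents are positive, the equilibrium prices are therefore the stationary row vector of the positive stochastic matrix $\sum_k\mathbf{w}_k^\top\mathbf{u}_k$, and the equilibrium allocation is unique (see \cite{eaves}). Algorithm~\ref{alg:cd} discards a different fraction of each good in an agent's equilibrium bundle. It discards more of good $j$ when spending on $j$ does more to raise the cost of her whole bundle.

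\begin{algorithm}
\caption{Truthful mechanism for Cobb-Douglas markets}\label{alg:cd}
\begin{algorithmic}[1]
\STATE Compute the equilibrium allocation $\mathbf{x}$ of the reported market.
\STATE For each agent $i$, compute $R^{(i)}=\big(I-\sum_{k\neq i}\mathbf{w}_k^\top\mathbf{u}_k\big)^{-1}$.
\STATE Give agent $i$ the amount $y_{ij}=x_{ij}\exp\big(-\sum_lR^{(i)}_{jl}x_{il}\big)$ of each good $j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cd}
For Cobb-Douglas utilities with positive exponents, Algorithm~\ref{alg:cd} is feasible and truthful, and it gives every agent exactly $1/e$ of her equilibrium utility.
\end{theorem}
\begin{proof}
Fix $i$ and the other reports. The matrix $Q=\sum_{k\neq i}\mathbf{w}_k^\top\mathbf{u}_k\geq 0$ is entrywise at most a positive stochastic matrix, and differs from it because $\mathbf{w}_i\neq0$. By the Perron-Frobenius theorem its spectral radius is less than $1$. So $R=R^{(i)}=\sum_{h\geq0}Q^h$ is nonnegative. Hence $\mathbf{y}_i\leq\mathbf{x}_i$, which gives feasibility.

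Suppose that $i$ reports $\mathbf{s}$, and scale the equilibrium prices so that $\mathbf{p}\cdot\mathbf{w}_i=1$. Then $\mathbf{p}=\mathbf{s}+\mathbf{p}Q$, so $\mathbf{p}=\mathbf{s}R$ and $x_{ij}=s_j/(\mathbf{s}R)_j$. For all positive vectors $\mathbf{s}$, define
\[f(\mathbf{s})=\sum_js_j\log\frac{s_j}{(\mathbf{s}R)_j}.\]
Then $f(\mathbf{u}_i)$ is the logarithm of her equilibrium utility when her type is $\mathbf{u}_i$. The function $f$ is homogeneous of degree one, and it is convex because $(s,p)\mapsto s\log(s/p)$ is jointly convex. Moreover,
\[\frac{\partial f}{\partial s_j}(\mathbf{s})=\log x_{ij}+1-\sum_lR_{jl}x_{il}=1+\log y_{ij}.\]
So the logarithm of her true utility from the report $\mathbf{s}$ is $\mathbf{u}_i\cdot\nabla f(\mathbf{s})-1$. By Euler's identity and convexity,
\[\mathbf{u}_i\cdot\nabla f(\mathbf{s})=f(\mathbf{s})+(\mathbf{u}_i-\mathbf{s})\cdot\nabla f(\mathbf{s})\leq f(\mathbf{u}_i),\]
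with equality for $\mathbf{s}=\mathbf{u}_i$.\qed
\end{proof}

Leontief markets lie at the other extreme, for the simple reason that their equilibria are discontinuous in the reports. The proof of the following proposition is in Appendix~\ref{app:leontief}.

\begin{proposition}\label{pro:leontief}
For $n\geq2$ agents with Leontief utilities and general endowments, the largest fraction of her equilibrium utility that a truthful mechanism without payments can guarantee to every agent is $1/n$. This holds even if the guarantee is required only where the equilibrium utilities are unique.
\end{proposition}

\section{Future Work}
Theorem~\ref{thm:main} shows that the best fraction for linear markets tends to zero, but it does not determine the rate. The only guarantee that we can prove for these markets is the fraction $1/n$ obtained by dividing all goods equally. Whether an inverse polylogarithmic fraction is possible is the main question that we leave open.

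Linear and Cobb-Douglas utilities are the two ends of the substitutes range of the CES family, and we do not know whether a constant fraction is possible for each fixed elasticity between them. Our benchmark also requires the market to clear, so Theorem~\ref{thm:main} says nothing about weaker goals such as an approximate core. Finally, we have treated only dominant strategies and ex post equilibria. Our results do not settle the questions of \cite{cll} about Nash equilibria and the price of anarchy in Arrow-Debreu market games.

\appendix
\section{Proof of Proposition~\ref{pro:leontief}}\label{app:leontief}
Dividing all goods equally is truthful. It gives every agent $1/n$ of her utility for the whole supply, and hence at least $1/n$ of any equilibrium utility.

For the converse, take $n$ goods and $0<\epsilon<1/n$. Let $w_{ii}=1-(n-1)\epsilon$ and $w_{ij}=\epsilon$ for $j\neq i$. Let $\mathbf{u}$ be the profile in which all coefficients equal $1$. Let $\mathbf{u}^{(i)}$ differ from it only in that $u^{(i)}_{ij}=1-\epsilon$ for $j\neq i$.

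Consider an equilibrium of $\mathbf{u}^{(i)}$. Every agent $k$ has a positive income and hence a positive utility $U_k$. She buys at least $U_ku^{(i)}_{kj}$ of each good $j$, with equality if $p_j>0$. The supply of good $i$ gives $\sum_kU_k\leq1$. If a good $j\neq i$ had a positive price, the amount sold would be $\sum_kU_k-\epsilon U_i<1$, contrary to market clearance. So only good $i$ has a positive price, and $U_k=w_{ki}$ for all $k$. These prices do form an equilibrium. Thus the equilibrium utilities of $\mathbf{u}^{(i)}$ are unique, and $U_i=1-(n-1)\epsilon$.

Now let a truthful mechanism guarantee the fraction $\alpha$, and let the true profile be $\mathbf{u}$. For every bundle, the utility of $i$ under $\mathbf{u}$ is at least $1-\epsilon$ times her utility under $\mathbf{u}^{(i)}$. She could report $\mathbf{u}^{(i)}_i$, so her expected utility at $\mathbf{u}$ is at least $(1-\epsilon)\alpha(1-(n-1)\epsilon)$. The utilities at $\mathbf{u}$ add up to at most $1$ in every feasible allocation. Letting $\epsilon\to0$ gives $\alpha\leq1/n$.\qed

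\end{document}
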